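# Identifying Sparse Invariant Factors When Confounders Change: The Minimax Rate in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kullback-Leibler (KL) regression and the causal Dantzig recover causal coefficients from several environments, provided that hidden confounding is the same in all of them. We let the confounding change arbitrarily within an unknown affine space of dimension $Q$. This covers shifting hidden variables, feedback from a perturbed response, and a few invalid environments. Consider an $s$-sparse causal vector, $D$ covariates, and $E$ environments with $2n$ sub-Gaussian samples each, where $Es\log^2(3D/s)$ is at most a small multiple of $D$. For fixed $Q$ and a fixed, sufficiently small identifiability margin, we prove that the minimax squared error over the unit ball has order
$$\min\Big\{1,\ \frac{s\log(3D/s)}{nE}\Big(1+\frac Dn\Big)\Big\}.$$
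Thus about $\sqrt{sD\log(D/s)/E}$ samples per environment are necessary and sufficient, whether or not the confounding changes. The general estimator uses exhaustive search. A polynomial-time estimator attains the same rate under a sparse eigenvalue condition when $Q=0$. It does so for $Q\ge1$ if, in addition, $E/Q$ exceeds a constant and the covariance shifts are well spread.

## 1 Introduction

Data from several laboratories or perturbation experiments can separate causal effects from hidden confounding. Gimenez and Zou (2020) do this with the identity
$$\mathbb E_e[XY]=\Sigma_e\beta^*+\eta^*.$$
The second moment $\Sigma_e$ of the covariates varies with the environment $e$, while the causal vector $\beta^*$ and the confounding vector $\eta^*$ do not. Their method, KL regression, recovers $\beta^*$ when the $\Sigma_e$ are diverse enough. It needs neither a control group nor knowledge of the interventions.

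Two obstacles separate this result from the gene networks that motivate it. First, $\eta^*$ is rarely constant. It changes when a hidden variable is perturbed, or when a perturbed response feeds back into the covariates. Gimenez and Zou bound the resulting bias, but the bound does not vanish as samples accumulate. Second, their method inverts every sample covariance, even in its Lasso version. It needs more samples than covariates in each environment, which excluded three of the four DREAM5 datasets. They leave this restriction, and a finite-sample theory for sparse $\beta^*$, to future work. We determine what each obstacle costs.

**Our Contributions.** We work with sub-Gaussian data in the high-dimensional regime stated in the abstract. Section 2 replaces invariance by a rank constraint on the confounding vectors and gives the exact condition for identification. Section 3 shows that, for fixed $Q$, a quantitative form of this condition already yields the rate above. No lower bound on the strength of the confounders is needed. We then give a polynomial-time estimator for well-spread shifts, which treats changing confounders as outliers among eigenvalues. Section 4 proves the matching lower bound inside the Gaussian model of Gimenez and Zou. For fixed $s$ and $E$, no method can work with order $\log D$ samples under diversity alone. If a single confounder changes its variance, this remains true even with a control environment.

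## 2 Changing Confounding in Structural Equation Models

### 2.1 Generating Environments with Changing Confounders

In environment $e\in\{1,\dots,E\}$ we observe $X\in\mathbb R^D$ and $Y=\beta^{*T}X+U$. Put $\Sigma_e=\mathbb E_e[XX^T]$ and $\eta_e=\mathbb E_e[XU]$, so that
$$\mathbb E_e[XY]=\Sigma_e\beta^*+\eta_e. \tag{1}$$
For $x_1,\dots,x_E\in\mathbb R^D$ with average $\bar x$, write $[x_e]$ for the $D\times E$ matrix with columns $x_e-\bar x$. Define
$$S(v)=[\Sigma_ev],\qquad L^*=[\eta_e],\qquad \ell=s\log(3D/s).$$
Our model of environments has three assumptions.

- **(A1)** The vector $\beta^*$ is $s$-sparse and $\operatorname{rank}L^*\le Q$.
- **(A2)** The environments give independent samples of $2n$ i.i.d. observations each. For every unit $a\in\mathbb R^{D+1}$, $\mathbb E_e\exp(\langle a,(X,U)\rangle^2/K^2)\le2$.
- **(A3)** $E\ge2$ and $Es\log^2(3D/s)\le c_0D$, for a sufficiently small constant $c_0\le 1$.

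To interpret (A1), consider the structural equation model
$$X=B_{XX}X+b_{XY}Y+B_{XH}H+\epsilon_X,\qquad Y=\beta^{*T}X+U. \tag{2}$$
The variable $H$ is hidden, and $\epsilon_X$ is centered and independent of $(H,U)$. Both the law of $\epsilon_X$ and the joint law of $(H,U)$ may depend on $e$. Assume that $V=(I-B_{XX}-b_{XY}\beta^{*T})^{-1}$ exists, and let $M=V(B_{XH},b_{XY})$. Solving (2) gives
$$\eta_e\in\operatorname{range}M,\qquad \Sigma_e=V\operatorname{Cov}_e(\epsilon_X)V^T+M\Lambda_eM^T, \tag{3}$$
where $\Lambda_e$ is the second moment of $(H,U)$. So the rank bound holds with $Q=\dim H+1$. Each environment that violates (2) altogether adds at most one to $Q$. The model of Gimenez and Zou has $Q=0$.

| Method | Confounders may change | Feedback with shifts on $Y$ | Samples for a guarantee |
|---|---|---|---|
| KL regression | No | No | at least $D$ |
| Regularized causal Dantzig | No | No | order $D$ or more |
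| This paper | Yes | Yes | order $\sqrt{D\log D}$ |

*Table 1: Scope of the methods. The last column refers to the dense shifts of Proposition 4, with $s$, $E$, $Q$ and the shift size fixed.*

**Related Literature.** Invariant causal prediction (Peters et al., 2016) and its high-dimensional least squares counterpart (Fan et al., 2024) rely on the residual being unconfounded with the causal covariates. The causal Dantzig (Rothenhäusler et al., 2019) allows invariant confounding and has high-dimensional guarantees. For fixed $s$, these require only order $\log D$ samples when $\Sigma_2-\Sigma_1$ is uniformly positive definite. However, they measure $(\Sigma_2-\Sigma_1)v$ in the maximum norm, which is small when shifts are dense and indefinite. Long et al. (2022) connect that method to instrumental variables.

Changing confounders have been treated through a Gaussian acyclic model (Taeb et al., 2021), through higher moments when one mechanism changes (Kivva et al., 2025), and through contrasts of regression functions (Schur et al., 2026b). Schur et al. (2026a) study sparse effects with many environments acting as instruments. None of these works gives the minimax rate for (1).

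Several of our ingredients come from econometrics. A square-root threshold in the number of instruments is known for low-dimensional parameters (Chao and Swanson, 2005; Mikusheva and Sun, 2022). We borrow sample splitting from Angrist and Krueger (1995) and a random first stage from Chamberlain and Imbens (2004). Condition (I) below is a sparse version of the non-collinearity condition of Moon and Weidner (2015) for panels with latent factors. Weak factors in such panels are studied by Zhu (2019) and Armstrong et al. (2022). There the regressors are observed, whereas our regressor $S(v)$ is estimated with an error that can greatly exceed its size.

### 2.2 What Remains Invariant

We write $|\cdot|$ for the Euclidean norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We also use $\|N\|_{(q)}=\sum_{i\le q}\sigma_i(N)$, which is at most $\sqrt q\,\|N\|_F$.

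By (1), the residual matrix $[\mathbb E_eX(Y-X^T\beta)]$ equals $L^*-S(\beta-\beta^*)$. It has low rank at the causal vector.

**Proposition 1.** *Fix positive definite $\Sigma_1,\dots,\Sigma_E$. The moments (1) determine $\beta^*$ for all parameters satisfying (A1) if and only if $\operatorname{rank}S(v)>2Q$ for every nonzero $2s$-sparse $v$. If this condition fails, two Gaussian models satisfying (A1) have different causal vectors and the same observed distributions.*

All proofs are in the appendix. Since $\operatorname{rank}S(v)\le E-1$, identification in this uniform sense requires $E\ge2Q+2$. We use the condition with a margin $\kappa>0$:
$$\frac1E\sum_{i>2Q}\sigma_i(S(v))^2\ \ge\ \kappa^2|v|^2\qquad\text{for all $2s$-sparse }v. \tag{I}$$
For $Q=0$, this is a sparse, quantitative version of the invertibility condition of KL regression.

## 3 Regression Under Changing Confounding

### 3.1 General Framework

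Split each environment into two folds of size $n$. On the first, compute the empirical second moment $\hat\Sigma_e$. On the second, compute the average $\hat r_e(\beta)$ of $X(Y-X^T\beta)$. Put
$$\hat S(u)=[\hat\Sigma_eu],\qquad R(\beta)=[\hat r_e(\beta)].$$
When $n\ll D$, both matrices are mostly noise. Their errors are independent, however, so the $E\times E$ matrix $\hat S(u)^TR(\beta)$ is unbiased for
$$S(u)^TL^*-S(u)^TS(\beta-\beta^*).$$
If $Q=0$, its trace is an estimating equation for $\beta^*$. Otherwise the trace is contaminated by a low-rank term. That term may be too weak to estimate and still large enough to bias the trace. Both of our estimators control its influence without having to recover it.

### 3.2 An Optimal Estimator Under the Identifiability Condition

Set
$$q=2Q,\qquad \tau^2=1+\frac Dn,\qquad \varepsilon^2=\frac{\ell\,\tau^2}{nE}.$$
Choose a large constant $x_0\ge1$ and a small constant $\delta>0$. Let $h=\lceil x_0\tau^2\rceil$, and let $b\ge1$ be the least integer with $2^{b-1}h\ge E$. Let $\mathcal N$ be the union, over supports of size $2s$, of minimal $\delta$-nets of their unit spheres.

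For $u\in\mathcal N$, order the $E$ right singular vectors of $\hat S(u)$ by decreasing singular value. Define orthogonal projections on $\mathbb R^E$:

- $P_1$ projects onto the vectors with index at most $h$.
- For $2\le l\le b$, $P_l$ projects onto those with index in $(2^{l-2}h,2^{l-1}h]$.
- $P_0$ projects onto the first $J=\min(qb,E)$ vectors.

Thus $P_1+\dots+P_b=I$. Define the seminorm
$$\Psi_u(N)=|\operatorname{tr}N|+|\operatorname{tr}P_0N|+\sum_{l=0}^b\|P_lNP_l\|_{(q)}$$
and the loss
$$\mathcal L(\beta,L)=\max_{u\in\mathcal N}\Psi_u\big(\hat S(u)^T(R(\beta)-L)\big).$$
Only diagonal blocks enter $\Psi_u$. This keeps a few strong directions of $\hat S(u)$ from picking up noise from many weak ones.

Let $(\hat\beta,\hat L)$ come within $E\varepsilon$ of the infimum of $\mathcal L$ over $s$-sparse $\beta$ and matrices $L$ of rank at most $Q$.

**Theorem 2.** *There are constants $c_0,c,C,x_0,\delta$, depending only on $(K,\kappa,Q)$, with the following property. Under (A1)–(A3) and (I), if $\varepsilon\le c$, then with probability at least $1-\exp(-\ell)$,*
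$$|\hat\beta-\beta^*|^2\le C\,\frac{s\log(3D/s)}{nE}\Big(1+\frac Dn\Big).$$

### 3.3 A Polynomial-Time Estimator by Spectral Trimming

For a linear map $A$ on $\mathbb R^D$, write $A_j$ for its value at the $j$-th basis vector. Write $(A_j)_{j\in T}$ for these matrices placed side by side.

Take the eigenvalues of the symmetric part of $\hat S_j^TR(\beta)$, and discard the $3Q$ largest and the $3Q$ smallest. Let $g_j(\beta)$ be the sum of the remaining ones, divided by $E$. We use $g$ as the search direction in iterative hard thresholding, with an enlarged support as in Jain et al. (2014).

Fix $\chi\ge1$ and $0<\kappa\le1$. Put $k=s+\lceil16\chi^2s\rceil$ and $m=2k+s$. Starting from $\beta_0=0$, iterate
$$\beta_{t+1}=\mathrm{HT}_k\Big(\beta_t+\frac{g(\beta_t)}{\chi\kappa^2}\Big), \tag{4}$$
where $\mathrm{HT}_k$ keeps the $k$ entries of largest magnitude. Each step requires $D$ eigendecompositions of size $E$.

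In place of (I), suppose that $S=\Delta+\Gamma$ for linear maps $\Delta,\Gamma$ with $\operatorname{rank}\Gamma(v)\le Q$ for all $v$. In (3), $\Gamma$ is the contribution of $M\Lambda_eM^T$. We assume:

- **(P1)** $\kappa^2|v|^2\le\|\Delta(v)\|_F^2/E\le\chi\kappa^2|v|^2$ for all $m$-sparse $v$.
- **(P2)** If $Q\ge1$, then $\|(\Delta_j)_{j\in T}\|^2\le\chi\kappa^2$ whenever $|T|\le m$.

Condition (P2) says that different environments shift the covariance in different directions. The algorithm does not need to know the decomposition.

**Theorem 3.** *There are constants $c_0,c,C$, depending only on $(K,\chi)$, with the following property. Assume (A1)–(A3), (P1), (P2) and $Q\le cE$. Put*
$$\bar\varepsilon^{\,2}=\frac{\ell+sQ^2}{nE\kappa^2}\Big(1+\frac{D}{n\kappa^2}\Big).$$
*If $\bar\varepsilon\le c$, then with probability at least $1-\exp(-\ell)$, for all $t$,*
$$|\beta_t-\beta^*|\le\Big(1-\frac1{4\chi}\Big)^t|\beta^*|+C\bar\varepsilon.$$

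For $Q=0$, this gives a finite-sample guarantee in the model of Gimenez and Zou that allows every sample covariance to be singular.

### 3.4 Random Shifts Satisfy the Conditions

From now on in the main text, $m$ takes its value for $\chi=72$. Call a linear map $\Delta$ *well spread at level $\theta$* if, for all $m$-sparse $v$ and all $|T|\le m$,
$$\sigma_{E-1}(\Delta(v))\ge\tfrac12\sqrt\theta\,|v|,\qquad \|(\Delta_j)_{j\in T}\|\le3\sqrt\theta. \tag{5}$$
This implies (P1) and (P2) with $\kappa^2=\theta/8$ and $\chi=72$. If $S$ satisfies the first inequality in (5) and $E\ge2Q+2$, then (I) holds with $\kappa^2=\theta/(8Q+8)$.

**Proposition 4.** *Assume (A3) and $Q\le E$. Let*
$$\Sigma_e=\Sigma_0+\sqrt\theta\,G_e+M\Lambda_eM^T,\qquad G_e=(O_e+O_e^T)/\sqrt{2D},$$
*where $M\in\mathbb R^{D\times Q}$ is fixed, the $\Lambda_e$ are arbitrary, and the $O_e$ are independent standard Gaussian matrices. With probability at least $1-\exp(-cD)$, the map $v\mapsto[\sqrt\theta G_ev]$ is well spread at level $\theta$, and $S$ satisfies the first inequality in (5).*

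In particular, the count $E=2Q+2$ from Proposition 1 is attained.

## 4 Limits for Any Estimator

**Theorem 5.** *There are absolute constants $c_0,\theta_0,c>0$ with the following property. Assume (A3) and $0<\theta\le\theta_0$. There is a class of Gaussian models satisfying (A1) and (A2), with $K=5$ and $|\beta^*|\le1$, on which every estimator $\tilde\beta$ has*
$$\sup\ \mathbb P\Big(|\tilde\beta-\beta^*|^2\ge c\min\Big\{1,\frac{\ell}{nE\theta}\Big(1+\frac D{n\theta}\Big)\Big\}\Big)\ge\frac14.$$
*The class can be chosen in either of two ways.*

*(a) There is one invariant hidden variable, no feedback and no shift on $Y$. Thus $Q=0$. The map $S$ is well spread at level $\theta$.*

*(b) There is one hidden variable whose variance changes, so $Q=1$. Environment 1 is a control, in that $\Sigma_e-\Sigma_1\succeq I/2$ for all $e\ge2$. Moreover, $S=\Delta+\Gamma$ with $\Delta$ well spread at level $\theta$ and $\operatorname{rank}\Gamma(v)\le1$.*

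Fix $Q$, $K\ge5$ and $\kappa^2\le\theta_0/(8Q+8)$, and let $E\ge2Q+2$. Class (a) with $\theta=\theta_0$ satisfies (I). Theorems 2 and 5 therefore show that the minimax squared error under (A1)–(A3), (I) and $|\beta^*|\le1$ has order $\min(1,\varepsilon^2)$, in probability. When $\varepsilon>c$, the zero vector attains this order. Theorem 3 also has the optimal dependence on a small $\kappa$ when $\chi=72$ and $Q^2\le\log(3D/s)$.

Part (b) shows where changing confounders do have a cost. For fixed $s$ and $E$, such a control environment reduces the sample size to order $\log D$ under invariant confounding. One changing confounder raises it back to $\sqrt{D\log D}$.

## 5 Discussion

In the regime (A3), the factor $1+D/n$ separates multi-environment regression from ordinary sparse regression. It depends on the size of each environment. Hence, for a fixed total sample and fixed diversity, a few large environments are better than many small ones until $n$ reaches $D$. This is consistent with the loss that Gimenez and Zou observed on splitting environments.

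Our results are theoretical, and we report no experiments. We do not know whether the rate is attainable in polynomial time under (I) alone. The optimal dependence on a growing $Q$, and the rate outside (A3), also remain open.

## Appendix A. Proofs

Constants $c,C$ may change from line to line. Write $\Xi=\hat S-S$. For a given fold and $a\in\mathbb R^{D+1}$, let $\zeta_e(a)$ be the average of $X\langle a,(X,U)\rangle$ in environment $e$, minus its expectation. Put $Z(a)=[\zeta_e(a)]$, computed on the second fold. Then
$$R(\beta^*+v)=L^*-S(v)+Z(-v,1). \tag{6}$$
For a seminorm $F$ on $\mathbb R^{D\times E}$, let $\operatorname{Lip}(F)=\sup_{\|N\|_F\le1}F(N)$. Let $w(F)=\mathbb EF(\mathsf G)$, where $\mathsf G$ is a standard Gaussian matrix. The sampling errors are controlled by Lemma 6 in Section A.6.

### A.1 Proof of Proposition 1

Suppose that $(\beta,\eta_e)$ and $(\beta',\eta_e')$ give the same moments. Then $S(\beta'-\beta)=[\eta_e]-[\eta_e']$ has rank at most $2Q$. The rank condition forces $\beta'=\beta$.

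Conversely, let $v\ne0$ be $2s$-sparse with $\operatorname{rank}S(v)\le2Q$. Write $v=\beta'-\beta$ with both vectors $s$-sparse, and $S(v)=L-L'$ with both ranks at most $Q$. After centering, the columns of $L$ and of $L'$ sum to zero. Let $\eta_e$ be column $e$ of $L$, and let $\eta'_e=\eta_e-\Sigma_ev$. Then $[\eta_e]=L$, $[\eta_e']=L'$ and $\Sigma_e\beta+\eta_e=\Sigma_e\beta'+\eta'_e$. Centered Gaussian laws with these moments and a large enough variance of $Y$ satisfy both models. ∎

### A.2 Proof of Theorem 2

Apply Lemma 6 with $m=2s$, $\Delta=S$ and the seminorms $F_u(N)=\Psi_u(\hat S(u)^TN)$ for $u\in\mathcal N$. There are at most $\binom D{2s}(3/\delta)^{2s}\le\exp(C\ell)$ of them. The lemma's requirement $n\ge C\ell$ holds because (A3) gives $\varepsilon\ge\ell/n$.

Since $\|\Sigma_e\|\le K^2$, part (a) of the lemma gives, for $2s$-sparse unit $u$,
$$\|S(u)\|_F\le C\sqrt E,\quad \|\Xi(u)\|\le C\tau,\quad \|\hat S(u)\|_F\le C\tau\sqrt E,\quad \|\hat S(u)\|^2\le C(E+\tau^2). \tag{7}$$
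Because $P_1,\dots,P_b$ are mutually orthogonal,
$$\Psi_u(N)\le4\|N\|_*,\qquad \Psi_u(N)\le|\operatorname{tr}N|+3\sqrt{qb}\,\|N\|_F. \tag{8}$$
If $b\ge2$, then $E>2^{b-2}x_0\tau^2$, and hence
$$b\tau^2\le2E/x_0. \tag{9}$$

**Step 1: the noise is small.** Fix $u\in\mathcal N$ and write $A=\hat S(u)$. By (8), $\operatorname{Lip}(F_u)\le4\|A\|_F$. Each trace term contributes at most $\|A\|_F$ to $w(F_u)$.

A standard Gaussian $r\times r$ matrix has expected operator norm at most $2\sqrt r$. Thus, for any projection $P$,
$$\mathbb E\|PA^T\mathsf GP\|_{(q)}\le2q\,\|AP\|\sqrt{\operatorname{rank}P}.$$
We bound $\|AP_l\|^2\operatorname{rank}P_l$ for each $l$:

- For $l=0$, it is at most $qb\|A\|_F^2$.
- For $l=1$, it is at most $C(E+\tau^2)\min(h,E)\le CE\tau^2$.
- For $l\ge2$, it is at most $2\|AP_{l-1}\|_F^2$, because singular values decrease and the rank at most doubles.

Sum the square roots, using Cauchy–Schwarz for $l\ge2$. This gives $w(F_u)\le C\tau\sqrt{Eb}$. Since $b\le2+\log_2E\le C\ell$, Lemma 6(c) yields
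$$F_u(Z(-v,1))\le CE\varepsilon(1+|v|)\qquad\text{for all $u\in\mathcal N$ and $2s$-sparse }v. \tag{10}$$

**Step 2: a low-rank matrix cannot cancel the signal.** The constants $C$ in Steps 2 and 3 do not depend on $x_0$ or $\delta$. Let $G=S(u)^TS(u)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_E$. Let $N=G-N'$, where $\operatorname{rank}N'\le q$. We claim that
$$\Psi_u(N)\ge E\kappa^2-CE/\sqrt{x_0}. \tag{11}$$

Given an orthogonal projection $P$, let $P'$ project onto the row space of $PN'P$. It has rank at most $q$, and its range lies in that of $P$. Also $\operatorname{tr}((P-P')N')=0$. Therefore $\operatorname{tr}PN=\operatorname{tr}P'N+\operatorname{tr}((P-P')G)$, which gives
$$\operatorname{tr}PN+\|PNP\|_{(q)}\ \ge\ \operatorname{tr}PG-\|PGP\|_{(q)}. \tag{12}$$

Sum (12) over $P_1,\dots,P_b$. The subtracted terms add up to the trace of $G$ on a subspace of dimension at most $J$. Hence
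$$\operatorname{tr}N+\sum_{l\ge1}\|P_lNP_l\|_{(q)}\ge\sum_{i>J}\lambda_i. \tag{13}$$
If $b=1$, then $J\le q$, and (11) follows from (I).

Suppose $b\ge2$. The projection $P_0$ maximizes $\operatorname{tr}(PA^TA)$ among projections of rank $J$. So (12) gives
$$\operatorname{tr}P_0N+\|P_0NP_0\|_{(q)}\ge\sum_{q<i\le J}\lambda_i-2\|A^TA-G\|_{(J)}. \tag{14}$$
By (7) and (9),
$$\|A^TA-G\|_{(J)}\le2\sqrt J\,\|\Xi(u)\|\,\|S(u)\|_F+J\|\Xi(u)\|^2\le CE/\sqrt{x_0}.$$
Adding (13) and (14) and using (I) proves (11).

**Step 3: all sparse directions.** Let $v$ be a $2s$-sparse unit vector and let $\operatorname{rank}L'\le q$. Choose $u\in\mathcal N$ with $|u-v|\le\delta$. Then
$$\hat S(u)^T(S(v)-L')=\big(G-\hat S(u)^TL'\big)+S(u)^TS(v-u)+\Xi(u)^TS(v).$$
The first term satisfies (11). The second has nuclear norm at most $CE\delta$.

By Lemma 6(b), the third term has absolute trace and Frobenius norm at most $CE\sqrt{\ell/n}$. By (7), its Frobenius norm is also at most $C\tau\sqrt E$. Apply the second inequality in (8), using the first Frobenius bound if $b=1$, and the second together with (9) if $b\ge2$. We obtain
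$$F_u(S(v)-L')\ge E\kappa^2-CE\big(x_0^{-1/2}+\delta+\sqrt{\ell/n}\big)\ge E\kappa^2/2, \tag{15}$$
once $x_0$ is large and $\delta$ and $\varepsilon$ are small.

**Step 4: conclusion.** By (6) and (10), $\mathcal L(\beta^*,L^*)\le CE\varepsilon$. Hence $\mathcal L(\hat\beta,\hat L)\le CE\varepsilon$. Put $v=\hat\beta-\beta^*$ and $L'=L^*-\hat L$. By (6), (10) and (15), rescaled by $|v|$,
$$\tfrac12E\kappa^2|v|\le\max_{u\in\mathcal N}F_u(S(v)-L')\le CE\varepsilon(1+|v|).$$
For small $\varepsilon$ this gives $|v|\le C\varepsilon$. ∎

### A.3 Proof of Theorem 3

By (A3),
$$\bar\varepsilon^{\,2}\ge\frac{s(1+Q^2)D}{En^2\kappa^4}\ge\frac{(1+Q^2)\ell^2}{n^2\kappa^4}. \tag{16}$$
Since $\kappa\le1$ and $\bar\varepsilon\le c$, we have $n\ge C\ell$, so Lemma 6 applies.

**Step 1: trimming.** Let $\beta$ be $k$-sparse and $v=\beta-\beta^*$. Put $\hat\Delta=\Delta+\Xi$. By (6), the matrix $\hat S_j^TR(\beta)$ differs from
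$$N_j=-\Delta_j^T\Delta(v)-\Xi_j^T\Delta(v)+\hat\Delta_j^TZ(-v,1) \tag{17}$$
by $\Gamma_j^TR(\beta)+\hat\Delta_j^T(L^*-\Gamma(v))$. This difference has rank at most $r=3Q$. So the two quadratic forms agree on a subspace of codimension at most $r$.

Let $\mu_i$ and $\nu_i$ be the decreasingly ordered eigenvalues of the symmetric parts of $\hat S_j^TR(\beta)$ and $N_j$. The Courant–Fischer formula gives $\nu_{i+r}\le\mu_i\le\nu_{i-r}$ for $r<i\le E-r$. Summing over these $i$,
$$|Eg_j(\beta)-\operatorname{tr}N_j|\le\|N_j\|_{(6Q)}. \tag{18}$$

**Step 2: accuracy of the search direction.** Define $\Omega$ by $E\,u^T\Omega v=\operatorname{tr}(\Delta(u)^T\Delta(v))$. The first term of (17) has trace $-E(\Omega v)_j$. Fix $|T|\le m$. We bound all the other contributions in Euclidean norm over $j\in T$. When $Q=0$, the norms $\|\cdot\|_{(6Q)}$ vanish and (P2) is not used.

For the first term, (P1) and (P2) give
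$$\sum_{j\in T}\|\Delta_j^T\Delta(v)\|_{(6Q)}^2\le6Q\,\chi\kappa^2\|\Delta(v)\|_F^2\le6QE\chi^2\kappa^4|v|^2.$$

For the second term, write $\Delta(v)_e$ for column $e$. Lemma 6(b) gives, for each entry $(f,e)$,
$$\sum_{j\in T}\big(\Xi_j^T\Delta(v)\big)_{fe}^2\le C\,\frac\ell n\,|\Delta(v)_e|^2.$$
Use the triangle inequality for the trace, and the Frobenius bound for $\|\cdot\|_{(6Q)}$. The total contribution is at most
$$CE\kappa\sqrt{(1+Q)\ell/n}\,|v|\le CE\kappa^2\sqrt{\bar\varepsilon}\,|v|,$$
by (P1) and (16).

For the third term, put $\omega^2=\kappa^2+D/n$ and define the seminorm
$$F_T(N)=\Big(\sum_{j\in T}\big(|\operatorname{tr}\hat\Delta_j^TN|+\|\hat\Delta_j^TN\|_{(6Q)}\big)^2\Big)^{1/2}.$$
Lemma 6(a) and (P1) give $\|\hat\Delta(u)\|_F\le C\omega\sqrt E$ for $m$-sparse unit $u$. If $Q\ge1$, (P2) also gives $\|(\hat\Delta_j)_{j\in T}\|\le C\omega$, and hence $\mathbb E\|\hat\Delta_j^T\mathsf G\|^2\le C\omega^2E$. It follows that
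$$\operatorname{Lip}(F_T)\le C\omega(\sqrt E+\sqrt Q)\le C\omega\sqrt E,\qquad w(F_T)\le C\omega(1+Q)\sqrt{mE}.$$
Lemma 6(c), applied to all such $T$, yields
$$F_T(Z(-v,1))\le C\omega\sqrt{E(\ell+sQ^2)/n}\,(1+|v|)=CE\kappa^2\bar\varepsilon\,(1+|v|).$$

Combine these bounds with (18) and take $c$ small. For all $k$-sparse $\beta$ and all $|T|\le m$,
$$|(g(\beta)+\Omega v)_T|\le C\kappa^2\big(\sqrt{Q/E}+\sqrt{\bar\varepsilon}\big)|v|+C\kappa^2\bar\varepsilon\le\tfrac12\kappa^2|v|+C\kappa^2\bar\varepsilon. \tag{19}$$

**Step 3: contraction.** Let $I_t$ be the $k$ indices kept in step (4). Let $T$ be the union of $I_t$ with the supports of $\beta_t$ and $\beta^*$. Let $z$ be the restriction to $T$ of the argument of $\mathrm{HT}_k$. By (P1), $\|I-\Omega_{TT}/(\chi\kappa^2)\|\le1-1/\chi$. So (19) gives
$$|z-\beta^*|\le\Big(1-\frac1{2\chi}\Big)|\beta_t-\beta^*|+C\bar\varepsilon.$$

Let $I'=\operatorname{supp}\beta^*\setminus I_t$. Then $\beta_{t+1}-\beta^*=(z-\beta^*)_{I_t\cup I'}-z_{I'}$. At least $k-s$ kept entries lie outside the support of $\beta^*$, and each is as large in magnitude as any entry of $z_{I'}$. Therefore $|z_{I'}|^2\le\frac s{k-s}|z-\beta^*|^2$, and
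$$|\beta_{t+1}-\beta^*|\le\Big(1+\frac1{4\chi}\Big)|z-\beta^*|\le\Big(1-\frac1{4\chi}\Big)|\beta_t-\beta^*|+C\bar\varepsilon.$$
Iterating proves the theorem. ∎

### A.4 Proof of Proposition 4

We use the following bound (Davidson and Szarek, 2001). For $d\ge r$, the singular values of a standard Gaussian $d\times r$ matrix lie within $\sqrt r+t$ of $\sqrt d$, with probability at least $1-2\exp(-t^2/2)$. By (A3), the quantities $mE$, $Q$ and $\log\binom Dm$ are small fractions of $D$. So we can take $t$ to be a small multiple of $\sqrt D$ and a union bound over supports $T$ of size $m$.

Let $O$ have orthonormal columns spanning the vectors that vanish on $T$ and are orthogonal to $\operatorname{range}M$. Collect the columns of all the $G_e$ with index in $T$, and multiply on the left by $O^T$. The result has independent $N(0,1/D)$ entries and at least $D-m-Q$ rows. Hence, for $v_1,\dots,v_E$ supported on $T$,
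$$\tfrac12\Big(\sum_e|v_e|^2\Big)^{1/2}\le\Big|O^T\sum_eG_ev_e\Big|\le\Big|\sum_eG_ev_e\Big|\le3\Big(\sum_e|v_e|^2\Big)^{1/2}.$$
The last inequality follows by treating $O_e$ and $O_e^T$ separately.

Centering is a contraction, so the upper bound in (5) follows. For the lower bound, take $v_e=y_ev$, where $y\in\mathbb R^E$ has zero sum. Such $y$ form a space of dimension $E-1$. The same lower bound applies to $S$, since $O^TS(v)y=\sqrt\theta\,O^T\sum_ey_eG_ev$. ∎

### A.5 Proof of Theorem 5

**Step 1: the models.** Let $d_1=\lfloor D/2\rfloor$ and $d_2=D-d_1$. Write $X=(X',X'')$ accordingly. Take $\beta^*=(\beta,0)$ with $|\beta|\le1$, and put $B=(I_{d_1},\beta)^T$. Given $W_e\in\mathbb R^{d_1\times d_2}$, generate
$$X''\sim N(0,I),\qquad \binom{X'}{Y}\ \Big|\ X''\ \sim\ N\big(BW_eX'',\ I-\theta BB^T\big).$$
The conditional covariance is positive definite for $\theta\le1/8$. Direct calculation gives
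$$\Sigma_e=I+\Theta_e,\qquad \Theta_e=\begin{pmatrix}W_eW_e^T-\theta I&W_e\\W_e^T&0\end{pmatrix},\qquad \eta_e=-\beta^*,\qquad \operatorname{Var}U=1+|\beta|^2.$$
By Gaussianity, $X=-\beta^*U/(1+|\beta|^2)+\epsilon_X$ with $\epsilon_X$ independent of $U$. This is model (2) with $H=U$ and no feedback. Only the covariance of $\epsilon_X$ depends on $e$.

**Step 2: the shifts are well spread.** Give the $W_e$ independent $N(0,\theta/d_2)$ entries. We claim that, with probability at least $3/4$, all $\|\Theta_e\|\le1/6$ and
$$\tfrac12\sqrt\theta\le\Big|\sum_e\Theta_ev_e\Big|\le\tfrac32\sqrt\theta \tag{20}$$
whenever the $v_e$ share a support of size $m$ and $\sum_e|v_e|^2=1$.

The off-diagonal blocks contribute the vector $(\sum_eW_ev_e'',\ \sum_eW_e^Tv_e')$. Each component involves a Gaussian matrix with about $D/2$ rows and at most $mE$ columns. By the bound in Section A.4, the norm of this vector lies in $[0.9\sqrt\theta,1.1\sqrt\theta]$, uniformly, with probability at least $1-\exp(-cD)$. The same bound gives $\max_e\|W_e\|\le3\sqrt\theta$.

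For the diagonal block, fix a unit vector $x$. The quantity $\sum_ex^T(W_eW_e^T-\theta I)v_e'$ is a sum of independent centered variables. There are $d_2$ of them for each $e$, with sub-exponential norms at most $C\theta|v_e|/d_2$. By Bernstein's inequality, the sum exceeds $t\theta$ in magnitude with probability at most $2\exp(-ctD)$, for $t\ge1$. A union bound over $1/4$-nets of total size $\exp(CD)$ bounds this block's contribution by $C\theta$, uniformly. Taking $\theta_0$ and $c_0$ small proves the claim.

Class (a) consists of the models whose $W_e$ satisfy the claim. As in Section A.4, (20) implies that $S$ is well spread. The covariance of $(X,U)$ has norm at most 4, so (A2) holds with $K=5$.

**Step 3: the information in the data.** Let $\mathbb P_\beta$ be the law of all the data after averaging over the Gaussian $W_e$, without conditioning on the claim. Fix an environment and put $n'=2n$. Condition on the $n'\times d_2$ data matrix $\mathbf X''$, whose law does not depend on $\beta$. Put $\mathbf K=\mathbf X''\mathbf X''^T/d_2$.

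The remaining data are centered Gaussian with covariance
$$I+\theta(\mathbf K-I)\otimes BB^T.$$
Rotate the sample index to diagonalize $\mathbf K$. This gives $n'$ independent vectors with laws $N(0,I+\mu_iBB^T)$, where the $\mu_i\ge-\theta$ are the eigenvalues of $\theta(\mathbf K-I)$.

In one such vector, $X'\sim N(0,(1+\mu)I)$ for every $\beta$, and
$$Y\mid X'\sim N\Big(\frac\mu{1+\mu}\beta^TX',\ 1+\rho\Big),\qquad \rho=\frac{\mu|\beta|^2}{1+\mu}.$$
Its Kullback-Leibler divergence from the case $\beta=0$ is
$$\frac12\Big(\frac{\mu^2|\beta|^2}{1+\mu}+\rho-\log(1+\rho)\Big)\le C|\beta|^2\min(\mu^2,|\mu|).$$
Here we used $\mu\ge-1/8$, $|\beta|\le1$ and $\rho-\log(1+\rho)\le\rho^2$.

We have $\mathbb E\sum_i\mu_i^2=\theta^2n'(n'+1)/d_2$ and $\mathbb E\sum_i|\mu_i|\le2\theta n'$. Summing over environments,
$$\mathrm{KL}(\mathbb P_\beta\|\mathbb P_0)\le C|\beta|^2E\min\Big(n\theta,\frac{n^2\theta^2}D\Big)\le\frac{C|\beta|^2\ell}{\varepsilon_\theta^2}, \tag{21}$$
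where $\varepsilon_\theta^2=\frac\ell{nE\theta}\big(1+\frac D{n\theta}\big)$.

**Step 4: Fano's inequality.** For $s\le d_1/4$, there is a set $\mathcal V$ of $s$-sparse unit vectors in $\mathbb R^{d_1}$, pairwise at least $1/2$ apart, with $\log|\mathcal V|\ge c\,s\log(d_1/s)$ (Massart, 2007, Lemma 4.10). Under (A3), $\log|\mathcal V|\ge\max(c\ell,\log16)$.

Draw $\beta$ uniformly from $\alpha\mathcal V$, where $\alpha=c\min(1,\varepsilon_\theta)$. By (21), the mutual information between $\beta$ and the data is at most $\frac14\log|\mathcal V|$. Fano's inequality shows that every estimator has error at least $\alpha/4$ with probability at least $1/2$. The model lies outside class (a) with probability at most $1/4$. Hence some model in the class has error probability at least $1/4$. This proves (a).

**Step 5: a control environment.** Multiply every variable in the environments $e\ge2$ by $\sqrt2$. This known bijection of the data preserves $\beta^*$ and the lower bound. Put $a_1=1$ and $a_e=2$ for $e\ge2$. The new moments are $\Sigma_e=a_e(I+\Theta_e)$ and $\eta_e=-a_e\beta^*$.

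Thus $\operatorname{rank}L^*\le1$ and $\Sigma_e-\Sigma_1=I+2\Theta_e-\Theta_1\succeq I/2$ for $e\ge 2$. Take $\Gamma(v)=[a_ev]$, which has rank at most one, and $\Delta(v)=[a_e\Theta_ev]$, which is well spread by (20). The covariance of $(X,U)$ has norm at most 8, so $K=5$ still suffices. This proves (b). ∎

### A.6 Auxiliary Lemma

**Lemma 6.** *Assume (A2), (A3), $s\le m\le C_1s$ and $n\ge C\ell$. Let $\Delta:\mathbb R^D\to\mathbb R^{D\times E}$ be a fixed linear map. Let $\mathcal F$ be a family of at most $\exp(C_2\ell)$ seminorms determined by the first fold. With probability at least $1-\exp(-\ell)$, the following hold for all $m$-sparse $u,v$ and all $|T|\le m$.*

*(a) $\|(\Xi_j)_{j\in T}\|\le C\sqrt{D/n}$. In particular, $\|\Xi(u)\|\le C\sqrt{D/n}\,|u|$.*

*(b) For all columns $e,f$, $\ |\langle\Xi(u)_f,\Delta(v)_e\rangle|\le C\sqrt{\ell/n}\,|u|\,|\Delta(v)_e|$.*

*(c) For all $F\in\mathcal F$, $\ F(Z(-v,1))\le C'n^{-1/2}\big(w(F)+\operatorname{Lip}(F)\sqrt\ell\big)(1+|v|)$.*

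*Here $C$ depends only on $(K,C_1)$, and $C'$ also depends on $C_2$.*

**Proof.** Call $a\in\mathbb R^{D+1}$ sparse if at most $m$ of its first $D$ entries are nonzero. Taking a $1/4$-net of the unit sphere on each support gives at most $\exp(C\ell)$ points. Note also that $\log E\le\ell\le D$.

Fix a fold. For a unit vector $a$, put $\xi=\langle a,(X,U)\rangle$. By (A2) and Markov's inequality, $\mathbb P(\sum_{i\le n}\xi_i^2>2K^2n)\le\exp(-n)$. Let $\mathcal E$ be the event that $\sum_i\xi_i^2\le8K^2n$ for all sparse unit $a$ and all environments. By the net argument, $\mathcal E$ fails with probability at most $\exp(C\ell-n)$.

For every $g\in\mathbb R^D$ and a large enough $C$,
$$\mathbb E\exp\Big(\langle g,X\rangle\xi-\mathbb E[\langle g,X\rangle\xi]-C|g|^2(1+\xi^2)\Big)\le1. \tag{22}$$
For $|g|\le c$, this follows from the moment generating function bound for a centered variable of sub-exponential norm $O(|g|)$. For $|g|>c$, use
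$$\langle g,X\rangle\xi\le\frac{\langle g,X\rangle^2}{K^2|g|^2}+\frac{K^2|g|^2\xi^2}4.$$
The left side of (22) is then at most $2\exp(K^2|g|-C|g|^2)\le1$.

Multiply (22) over observations and environments, restrict to $\mathcal E$, and apply Chernoff's bound. For all sparse $a_e$ and all $g_e$,
$$\mathbb P\Big(\mathcal E,\ \Big|\sum_e\langle g_e,\zeta_e(a_e)\rangle\Big|>x\Big)\le2\exp\Big(-\frac{cnx^2}{\sum_e|g_e|^2|a_e|^2}\Big). \tag{23}$$

For (a), the bilinear form of $(\Xi_j)_{j\in T}$ at two unit vectors equals $\sum_e\langle g,\zeta_e(v_e,0)\rangle$ on the first fold. Here $|g|=1$, the $v_e$ are supported on $T$, and $\sum_e|v_e|^2\le1$. Apply (23) on $1/4$-nets, whose total size is at most $\binom Dm9^{D+mE}\le\exp(CD)$.

For (b), apply (23) to the single environment $f$. Let $u$ range over the sparse net. Let $g$ range over nets of the unit spheres of the spaces $\{\Delta(v)_e:\operatorname{supp}v\subset T\}$, which have dimension at most $m$. There are at most $\exp(C\ell)$ choices in all. Centering over $f$ at most doubles the bound.

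For (c), we use Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose a random vector $\mathsf Z$ satisfies $\mathbb P(|\langle g,\mathsf Z\rangle|>x)\le2\exp(-x^2/\sigma^2)$ for all unit $g$ and all $x>0$. Then, for every seminorm $F$ and $y\ge1$,
$$F(\mathsf Z)\le C\sigma\big(w(F)+\operatorname{Lip}(F)\sqrt y\big)$$
with probability at least $1-2\exp(-y)$.

Condition on the first fold, and let $\mathcal E$ refer to the second. By (23), this inequality applies to $Z(a)\mathbf 1_{\mathcal E}$ with $\sigma=C/\sqrt n$, for every sparse unit $a$. Take $y$ to be a large multiple of $\ell$, and take a union bound over $\mathcal F$ and the sparse net. Since $a\mapsto F(Z(a))$ is a seminorm, the bound extends from the net to all sparse $a$.

With large enough constants, the failure probabilities sum to at most $\exp(-\ell)$. ∎
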